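# Layerwise Alignment Makes the Target Label Complexity of Domain-Adaptive Networks Linear in the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-adaptive neural networks match source and target feature distributions in order to save target labels. Existing sample complexity bounds obtain this saving by assuming that matched features have similar losses. We determine how many target labels are needed without that assumption. Consider a fixed source network of width $d$ and depth $L$ whose inputs have intrinsic dimension $k$. A target network has its own weights, and its pre-activations must have the source distribution in all but the first $u$ layers. We show that $\Theta\big(d(kL+ud)\log\Lambda/\epsilon^2\big)$ target labels are necessary and sufficient to come within $\epsilon$ of the best such network, where $\Lambda$ bounds the Lipschitz constants between layers. The upper bound holds for all target distributions and all 1-Lipschitz activations. The lower bound holds for ReLU and leaky ReLU, from polynomial $\Lambda$ up to the largest value that the weight bound permits. Thus aligning every layer makes the label complexity linear in the width, whereas aligning only the last layer leaves it quadratic. Aligning every layer after a ReLU also leaves it quadratic. For inexact alignment, we prove an empirical generalization bound in which $dL\log(M_tN_s)$ replaces the number of parameters, where $M_t$ counts target labels and $N_s$ counts source samples.

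## 1 Introduction

Domain alignment methods encode source and target data so that their features have similar distributions, and apply one classifier to both. Two designs are common. Networks based on the maximum mean discrepancy (MMD) match the distributions in several layers [2]. Adversarial networks match them in the last feature layer [3, 4]. Both are meant to compensate for a shortage of target labels.

Vural and Karaca [1] analyze these designs with separate source and target encoders of width $d$ and depth $L$. For both, they obtain sample complexities of order $d^2L^2/\epsilon^2$, up to logarithms. Their treatment of scarce target labels rests on a relatedness assumption: the source and target losses differ by at most a constant times the feature discrepancy. This assumption can fail, because identical feature distributions can carry different labels [5, 6]. Without it, their analysis requires $d^2L^2/\epsilon^2$ *target* labels, as many as training from scratch.

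This leaves open whether alignment itself saves labels, and whether the two designs differ in this respect. We answer both questions for a source network that is trained first and then frozen. Let $k$ be the intrinsic dimension of the source inputs. For large networks with bounded weights, the worst-case number of labels needed to compete with the best aligned target network has the following order.

| Distributions that are matched | Target labels |
|---|---|
| None | $d^2L^2\log d/\epsilon^2$ |
| Last layer | $d^2L^2\log d/\epsilon^2$, even if $k=1$ |
| Every layer, after a ReLU | $d^2L^2\log d/\epsilon^2$, even if $k=1$ |
| Every layer, before a ReLU or after a leaky ReLU | $k\,dL^2\log d/\epsilon^2$ |

The saving has a simple explanation. An affine layer is determined by the images of $d+1$ points. Ordinarily, each image takes $d$ numbers to describe. In an aligned layer the images lie on the source feature set, so each takes only $k$ numbers, or the index of one source sample. The feature set may be curved and may span all $d$ directions, as is typical of trained networks [7].

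Our contributions are organized as follows.

- In Section 2, we bound the generalization gap of every target network in terms of its empirical distance from the source features (Theorem 1 and Corollary 1). This requires neither exact alignment nor a dimension assumption.
- In Section 3.1, we determine the label complexity under exact alignment, up to absolute constants, for every number of unaligned initial layers (Theorem 2). We also show that aligning ReLU outputs gives no worst-case saving (Theorem 3).
- In Section 3.2, we attain the linear dependence on width with finitely many unlabeled samples, using either a nearest-neighbor penalty or a layerwise MMD penalty (Theorem 4).

Section 4 compares the results with earlier work, and Section 5 concludes.

## 2 General performance bounds for layerwise alignment

### 2.1 Problem formulation

Let $\mu_s$ and $\mu_t$ be the source and target distributions of input–label pairs. Their input supports $\mathcal X^s$ and $\mathcal X^t$ lie in the unit balls of two possibly different Euclidean spaces of dimension at most $d$. An encoder $\theta=(W^1,\dots,W^L)$ computes
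$$
\xi^0=x,\qquad \mathbf a^{l}=(\xi^{l},1),\qquad z^l=W^l\mathbf a^{l-1}\in\mathbb R^d,\qquad \xi^l=\eta(z^l).
$$
The last column of $W^l$ is the bias, and $\eta$ acts entrywise. For $1\le j\le l\le L$, let $\Phi_\theta^{j,l}:\mathbb R^d\to\mathbb R^d$ be the part of the network that maps $z^j$ to $z^l$.

A source encoder $\theta^s$ and a shared classifier $h$ are fixed before any sample below is drawn. They may, for example, have been trained on separate source data, as in [4]. Write $\ell_\theta(x,y)=\ell(h(\xi^L_\theta(x)),y)$. The expected target loss is $\mathcal L^t(\theta)$, and $\hat{\mathcal L}^t(\theta)$ is the average loss on $M_t$ independent labeled target samples $(x_i,y_i)$.

**Assumption 1.** Let $A,\Lambda\ge1$.

1. The activation $\eta$ is 1-Lipschitz, and $|\eta(0)|\le1$.
2. The class $\Theta$ consists of the target encoders whose entries have magnitude at most $A$ and whose maps $\Phi_\theta^{j,l}$ are all $\Lambda$-Lipschitz. The source encoder satisfies the same conditions.
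3. The loss takes values in $[0,1]$, and $z\mapsto\ell(h(\eta(z)),y)$ is $\Lambda$-Lipschitz for every $y$.

The set $\Theta$ is compact. When $\Lambda=(dA)^L$, its Lipschitz condition is automatic, and we recover the bounded-weight encoders of [1]. Throughout,
$$\Gamma=\max\{3,\Lambda,A,d+1,L\},$$
and $C,c$ denote positive absolute constants whose values may change.

**Lemma 1.** *For $\theta,\tilde\theta\in\Theta$ and $\|x\|\le1$,*
$$
\|z^l_\theta(x)-z^l_{\tilde\theta}(x)\|\le\Lambda\sum_{j\le l}\|(W^j-\tilde W^j)\mathbf a^{j-1}_\theta(x)\|.\tag{1}
$$
*Moreover, $z^l_\theta$ is $\Gamma^3$-Lipschitz in $x$, $\|z^l_\theta\|\le\Gamma^5$, $\|\mathbf a^l_\theta\|\le\Gamma^6$, and $|\ell_\theta-\ell_{\tilde\theta}|\le\Gamma^{10}\|\theta-\tilde\theta\|_\infty$.*

*Proof.* For (1), telescope through the points $\Phi^{j,l}_{\tilde\theta}(z^j_\theta(x))$, $j=1,\dots,l$. The Lipschitz bound follows from $\|W^j\|\le\Gamma^2$. In the sequence $z^l_\theta(x),\Phi_\theta^{1,l}(0),\dots,\Phi_\theta^{l,l}(0)=0$, consecutive terms differ by at most $\Lambda\Gamma^3$, which gives the two norm bounds. The last claim now follows from (1). ∎

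### 2.2 Generalization bounds for arbitrary reference sets

Fix nonempty finite *reference sets* $\mathcal C_1,\dots,\mathcal C_L\subset\mathbb R^d$, independently of the labeled target sample. With $\|f\|_M^2=M_t^{-1}\sum_i\|f(x_i)\|^2$, define the empirical misalignment
$$
\hat D(\theta)=\sum_{l=1}^L\big\|\operatorname{dist}(z^l_\theta,\mathcal C_l)\big\|_M .
$$
We first show that a network with small misalignment has a short approximate description.

**Lemma 2.** *There is a set of at most $\exp\big(Cd\sum_l\log(2M_t|\mathcal C_l|)\big)$ descriptions, not depending on the sample, with the following properties. Each description names at most $4(d+2)$ sample indices and, given the inputs at those indices, determines a network $\tilde\theta\in\Theta$. For every sample and every $\theta\in\Theta$, some description satisfies*
$$
\big\|(W^l-\tilde W^l)\mathbf a^{l-1}_{\tilde\theta}\big\|_M\le45\Lambda^3\hat D(\theta)\qquad(l=1,\dots,L).
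$$

The proof is in Appendix A. To transfer this approximation from the sample to the population, we need a bound for matrices that does not depend on their number of rows.

**Lemma 3.** *Let $U,U_1,\dots,U_n$ be independent, identically distributed vectors in $\mathbb R^p$. With probability at least $1-\delta$, every matrix $E$ with $p$ columns satisfies*
$$
\mathbb E_U\min\{1,\|EU\|^2\}\le\frac4n\sum_{i=1}^n\|EU_i\|^2+C\,\frac{p\log(2n)+\log(1/\delta)}n .
$$

Lemma 3 is proved in Appendix B. In Appendix C we combine the two lemmas to obtain our general bound.

**Theorem 1.** *Let Assumption 1 hold, and put*
$$
V=d\sum_{l=1}^L\log(2M_t|\mathcal C_l|)+\log\frac1\delta,\qquad V_0=d^2L\log(\Gamma M_t)+\log\frac1\delta .
$$
*For every target distribution, with probability at least $1-\delta$, all $\theta\in\Theta$ satisfy*
$$
|\mathcal L^t(\theta)-\hat{\mathcal L}^t(\theta)|\le C\sqrt{\frac V{M_t}}+\beta\hat D(\theta),
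\qquad \beta=CL\Lambda^5\min\Big\{1,\sqrt{\frac{V_0}{M_t}}\Big\}.\tag{2}
$$

The number of parameters enters (2) only through the coefficient of the observed misalignment, and this coefficient never exceeds $CL\Lambda^5$. The bound can therefore be informative with far fewer labels than parameters.

**Remark 1.** Apart from the logarithm, the second term has the correct dependence on $\hat D$, $d$ and $M_t$. Take $L=\Lambda=1$, $A=2$, $d=2q$, the identity activation, and $\mathcal C_1=\{(0,e_b):b\le q\}$. By a volume bound, the unit ball of $\mathbb R^q$ contains $\frac12$-separated points $p_S$ indexed by the subsets $S\subset\{1,\dots,q\}$. For $0<\tau\le1$, the function $h(\tau p_S,e_b)=\frac\tau2\mathbf 1[b\in S]$ extends to a 1-Lipschitz function into $[0,1]$. The encoders $(e_a,e_b)/\sqrt2\mapsto(\tau p_{S_a},e_b)$ have $\hat D\le\tau$ and realize all $\{0,\tau/2\}$-valued functions on these $q^2$ inputs. With uniform inputs, fair-coin labels and absolute loss, fitting the majority labels gives an expected gap of order $\tau\min\{1,d/\sqrt{M_t}\}$.

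### 2.3 Generalization bounds with a source sample

A natural reference set is the set of source features observed at a layer.

**Corollary 1.** *Let $\mathcal C_l$ consist of the values of $z^l_{\theta^s}$ on $N_s$ unlabeled source inputs. Then (2) holds with*
$$V=dL\log(2M_tN_s)+\log(1/\delta).$$
*On the same event, any minimizer $\hat\theta$ of $\hat{\mathcal L}^t+\beta\hat D$ over $\Theta$ satisfies*
$$
\mathcal L^t(\hat\theta)\le\min_{\theta\in\Theta}\big\{\mathcal L^t(\theta)+2\beta\hat D(\theta)\big\}+C\sqrt{V/M_t}.\tag{3}
$$

*Proof.* Condition on the source sample, and apply (2) to both $\hat\theta$ and $\theta$. ∎

Here each summand of $\hat D$ is at most the 2-Wasserstein distance between the two empirical feature distributions. It can be much smaller, because it measures only proximity to the source features. In particular, it does not require equal class proportions.

## 3 Label complexity of domain-adaptive neural networks

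We now express the size of the source feature sets through a dimension. Let $\mathcal N(S,\zeta)$ be the least number of closed balls of radius $\zeta$, centered in $S$, that cover $S$.

**Assumption 2.** For an integer $1\le k\le d$, we have $\mathcal N(\mathcal X^s,\zeta)\le(\Gamma/\zeta)^k$ for $0<\zeta\le1$.

Every source distribution satisfies this with $k$ equal to its input dimension. By Lemma 1, the source feature sets $S_l=z^l_{\theta^s}(\mathcal X^s)$ satisfy
$$
\mathcal N(S_l,\zeta)\le(\Gamma^4/\zeta)^k\qquad(0<\zeta\le1).\tag{4}
$$

### 3.1 MMD-based and adversarial networks under exact alignment

For $0\le u\le L$, define the compact class
$$
\mathcal A_u=\big\{\theta\in\Theta:\ z^l_\theta(x^t)\text{ and }z^l_{\theta^s}(x^s)\text{ have the same law for all }l>u\big\}.
$$
Zero MMD at every layer, for characteristic kernels, gives $\mathcal A_0$. An ideal discriminator at the last layer gives $\mathcal A_{L-1}$, and no alignment gives $\mathcal A_L=\Theta$. If $\eta$ is injective, as are leaky ReLU, sigmoid, tanh and softplus, then matching $z^l$ is equivalent to matching the layer output $\xi^l$, which is the choice made in [1].

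**Definition 1.** A *problem* is a tuple $(\mu_s,\mu_t,\theta^s,h,\ell)$ satisfying Assumptions 1 and 2, with $\mathcal A_u\neq\emptyset$. A learner knows everything except the conditional law of the target label. It receives $M_t$ labeled target samples and may output any predictor. The *label complexity* $M_u(\epsilon)$ is the least $M_t$ for which some learner has expected target loss at most $\min_{\mathcal A_u}\mathcal L^t+\epsilon$ on every problem.

Lower bounds on $M_u$ thus hold even with unlimited source labels and unlimited unlabeled data.

**Lemma 4.** *Under Assumptions 1 and 2, for $0<\epsilon\le1$, the losses $\{\ell_\theta:\theta\in\mathcal A_u\}$ have an $\epsilon$-cover, uniform over $x\in\mathcal X^t$ and $y$, of log-cardinality at most*
$$Cd(kL+ud)\log(\Gamma/\epsilon).$$

*Proof.* Equal laws have equal supports. By continuity and compactness, $z^l_\theta(\mathcal X^t)=S_l$ for $\theta\in\mathcal A_u$ and $l>u$.

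Call layer $l$ *pinned* if $l\ge u+2$, or if $l=1$ and $u=0$. At most $2u$ layers are not pinned. For a pinned layer, the compact set $T_l=\mathbf a^{l-1}_\theta(\mathcal X^t)$ is the same for all $\theta\in\mathcal A_u$, and $W^lT_l=S_l$. Among the bases of $\operatorname{span}T_l$ contained in $T_l$, choose one of maximal volume. It has at most $d+1$ elements. By Cramer's rule, every point of $T_l$ has coordinates in $[-1,1]$ in this basis.

Using (4), partition $S_l$ into at most $(\Gamma^4/\zeta)^k$ cells of diameter at most $2\zeta$. For each pinned layer, record the cells containing the images of the basis vectors. For each other layer, record an interval of length $\zeta$ containing each entry. The number of records has logarithm at most $Cd(kL+ud)\log(\Gamma/\zeta)$.

If $\theta$ and $\tilde\theta$ have the same record, then on $\mathcal X^t$ each summand in (1) is at most $2(d+1)\zeta$ for a pinned layer and at most $(d+1)\Gamma^6\zeta$ otherwise. Hence $|\ell_\theta-\ell_{\tilde\theta}|\le\Gamma^{10}\zeta$. Take $\zeta=\epsilon\Gamma^{-10}$. ∎

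Our main result shows that this count is sharp. The lower bounds concern the range
$$
d,L\ge C_0,\qquad 3\le A\le d,\qquad(dL)^{C_0}\le\Lambda\le(dA)^L,\qquad0<\epsilon\le1/64,\tag{5}
$$
where $C_0$ is a sufficiently large absolute constant. In this range, $\Gamma=\Lambda$.

**Theorem 2.** *For every activation allowed by Assumption 1, and all $1\le k\le d$, $0\le u\le L$ and $0<\epsilon\le1$,*
$$
M_u(\epsilon)\le C\,\frac{d(kL+ud)\log\Gamma}{\epsilon^2}.
$$
*Empirical risk minimization over $\mathcal A_u$ attains this bound. If $\eta(t)=\max\{t,\lambda t\}$ with $0\le\lambda\le\frac12$, and (5) holds, then also*
$$
M_u(\epsilon)\ge c\,\frac{d(kL+ud)\log\Gamma}{\epsilon^2}.
$$

*Proof of the upper bound.* The learner knows $\mathcal A_u$. Symmetrization, Dudley's entropy integral and Lemma 4 give
$$
\mathbb E\sup_{\mathcal A_u}|\mathcal L^t-\hat{\mathcal L}^t|\le\frac C{\sqrt{M_t}}\int_0^1\sqrt{d(kL+ud)\log(\Gamma/s)}\,ds\le C\sqrt{\frac{d(kL+ud)\log\Gamma}{M_t}}.
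$$
The expected excess loss is at most twice this quantity. ∎

The lower bound is proved in Appendix D.

Theorem 2 separates the two architectures by a factor $d/k$. With a fixed source input dimension, alignment of all layers gives a label complexity linear in the width for every pair of distributions that can be aligned. Alignment of the last layer has the same worst-case order as no alignment. Between these extremes, each aligned layer contributes $kd$ degrees of freedom, and each unaligned layer contributes $d^2$.

For ReLU, it also matters where the distributions are compared.

**Theorem 3.** *Let $\eta$ be the ReLU, and let (5) hold. In Definition 1, replace $\mathcal A_u$ by the class of encoders whose outputs $\xi^l$ have the source law at every layer. Then the label complexity is $\Theta(d^2L\log\Gamma/\epsilon^2)$ for every $1\le k\le d$. This remains true if each individual coordinate of each $z^l$ must also have its source law.*

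The upper bound follows from uniform convergence over $\mathcal A_L$. The lower bound is proved in Appendix D. Setting $\Lambda=(dA)^L$ in Theorems 2 and 3 gives the table in the introduction.

### 3.2 Alignment from finitely many unlabeled samples

Exact alignment cannot be checked from data. To apply Theorem 1 to an MMD objective, we show that a small MMD forces most target features to lie near the source features. Let $\mathrm{MMD}_\sigma$ use the Laplacian kernel $\exp(-\|z-z'\|_1/\sigma)$.

**Lemma 5.** *Let $\nu,\nu'$ be probability measures on $\mathbb R^d$. Suppose that $\nu'$ is supported within distance $\sigma/(2d)$ of a set $\mathcal C$ of $K$ points. Then*
$$
\nu\{z:\operatorname{dist}(z,\mathcal C)>\sigma\log(4K)\}\le4\sqrt K\,\mathrm{MMD}_\sigma(\nu,\nu').
$$

The proof is in Appendix E. Draw $N_s$ source inputs and $N_t$ target inputs, independently of each other and of the labeled target sample. Let $\widehat{\mathrm{MMD}}_l(\theta)$ be the value of $\mathrm{MMD}_\sigma$ between the resulting empirical laws of $z^l_\theta$ and $z^l_{\theta^s}$.

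**Theorem 4.** *Let Assumptions 1 and 2 hold, let $\mathcal A_0\ne\emptyset$, and put $G=\Gamma M_t$. Each of the following estimators satisfies*
$$
\mathbb E\,\mathcal L^t(\hat\theta)\le\min_{\mathcal A_0}\mathcal L^t+C\sqrt{\frac{kdL\log G}{M_t}}.
$$

*(a) The estimator of Corollary 1, with $\delta=1/M_t$ and $N_s=\lceil\Gamma^{38k}\rceil$. It uses no unlabeled target data.*

*(b) Provided that $\mathcal X^t$ also satisfies Assumption 2, any minimizer over $\Theta$ of*
$$
\hat{\mathcal L}^t(\theta)+\beta'\sum_{l=1}^L\widehat{\mathrm{MMD}}_l(\theta)^2,
$$
*with $\sigma=G^{-10}$, $\beta'=G^{52k}$ and $N_s,N_t\ge G^{55k}$.*

Theorem 4 is proved in Appendix F. Part (b) is the layerwise objective of [1], applied to pre-activations, with the source encoder and classifier frozen. We have not optimized the exponents. They depend on $k$ but not on the width.

## 4 Relation of the results to previous literature

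### 4.1 Guarantees for domain alignment

The closest work is [1], from which we take the two-encoder model and the comparison of architectures. Under its relatedness assumption, the source loss and the discrepancy already control the target loss. We address the case in which target labels must distinguish correct alignments from incorrect ones. The two architectures, which receive the same label bound in [1], then have different complexities.

The bounds of Ben-David et al. [10] contain the loss of an ideal joint hypothesis, which a learned representation can make large [5, 6]. Fang et al. [11] study the use of source and unlabeled data in heterogeneous adaptation, but do not determine the dependence on width and depth. Representation transfer bounds [12] save labels by sharing the encoder. Here, every layer of the target encoder is trained.

Another line of work asks when distribution matching identifies the correct map. It uses minimal complexity [13], random language models [14], structural conditions with an aligned pair [15], or a shared metric without symmetries [16].

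**Remark 2.** We need no identifiability condition. The class $\mathcal A_0$ can contain a continuous family of very different predictors, as it does in Appendix D. Theorem 2 determines the worst-case number of labels needed to choose among them.

### 4.2 Sample complexity of networks in a single domain

General ReLU networks have VC dimension of order $d^2L^2$, up to logarithms [17]. Compression bounds improve on parameter counting through noise stability [18] or spectral decay of the weights and feature covariances [19]. Our bounds require neither low rank nor spectral decay. In Appendix D, the weights and feature covariances have rank proportional to $d$ even when $k=1$. Low input dimension also yields nonparametric rates, whose exponent deteriorates with $k$ [20]. In Theorem 2, the dependence on $k$ is linear, and the case $u=L$ shows that low input dimension alone does not give this bound.

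**Remark 3.** Our proofs use several known ideas.

- The maximal-volume basis is a barycentric spanner [9].
- Lemma 2 combines sample compression [22] with spectral sparsification [8], applied as in regression coresets [23].
- Lemma 3 is in the spirit of the small-ball method [24].
- Localizing the difference between a network and its compression follows [19], and interlayer Lipschitz constants appear in [21].
- The lower bound uses sawtooth networks [25] in a role similar to bit extraction in [17].
- Lemma 5 uses a random binning representation of the kernel [26].

The new ingredients are the description of each layer by source features and the exactly aligned families that show this description to be optimal.

## 5 Conclusion

Alignment of every layer replaces one factor of the width in the target label complexity by the intrinsic dimension of the source. This requires no assumption linking source and target labels. In the worst case, the saving disappears if only the last layer is aligned, or if the layers are compared after a ReLU.

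The results concern a frozen source network and global minimizers. The label complexity is measured against the best aligned network, and we do not assert that an accurate aligned network always exists. The unlabeled sample sizes in Theorem 4 are exponential in $k$, and also in $L$ when $\Lambda=(dA)^L$. We do not know whether they can be reduced substantially.

## Appendix A. Proof of Lemma 2

In the appendices, $M=M_t$. We use [8, Theorem 3.1], with its parameter equal to 4 and after whitening on the span. For any $v_1,\dots,v_M\in\mathbb R^p$, there are $s_i\ge0$, at most $4p$ of them nonzero, such that
$$
\sum_iv_iv_i^T\preceq\sum_is_iv_iv_i^T\preceq9\sum_iv_iv_i^T.\tag{6}
$$
Rounding each $s_i$ up to an integer preserves (6), with 10 in place of 9.

**Descriptions.** Let $n_0=4(d+2)$. A description lists $n_0$ triples $(\mathbf b,c,w)$ for each layer $l$, with $c\in\mathcal C_l$ and $w\in\{0,1/M,\dots,10\}$. For $l\ge2$, we require $\mathbf b=(\eta(c'),1)$ with $c'\in\mathcal C_{l-1}$. For $l=1$, we require $\mathbf b=(x_i,1)$, specified by the index $i$. With the convention $|\mathcal C_0|=M$, there are at most $\prod_l(11M|\mathcal C_{l-1}||\mathcal C_l|)^{n_0}$ descriptions, as claimed.

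The network $\tilde\theta$ of a description is the lexicographically first minimizer over $\Theta$ of
$$
\Psi(\theta')=\sum_{l=1}^L\Big(\sum_{(\mathbf b,c,w)\text{ in list }l}w\,\|W'^l\mathbf b-c\|^2\Big)^{1/2}.
$$

**Choice of a description.** Fix $\theta$. Let $c_{l,i}$ be a nearest point of $\mathcal C_l$ to $z^l_\theta(x_i)$, at distance $\Delta_{l,i}$, and put $\Delta_{0,i}=0$. Set $\mathbf b_{1,i}=(x_i,1)$ and $\mathbf b_{l,i}=(\eta(c_{l-1,i}),1)$ for $l\ge2$. Since $\Phi^{l-1,l}_\theta$ is $\Lambda$-Lipschitz,
$$
r_{l,i}:=\|W^l\mathbf b_{l,i}-c_{l,i}\|\le\Lambda\Delta_{l-1,i}+\Delta_{l,i}.
$$
Thus $\sum_l\|r_l\|_M\le2\Lambda\hat D$, where $\hat D=\hat D(\theta)$.

For each $l$, apply the integer version of (6) to the vectors $(\mathbf b_{l,i},r_{l,i})$, and put $w_{l,i}=s_i/M$. The upper inequality, applied to the constant coordinate and to the last coordinate, gives
$$
\sum_iw_{l,i}\le10,\qquad\sum_iw_{l,i}r_{l,i}^2\le10\|r_l\|_M^2.
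$$
The lower inequality gives $\|E\mathbf b_l\|_M^2\le\sum_iw_{l,i}\|E\mathbf b_{l,i}\|^2$ for every matrix $E$. The triples $(\mathbf b_{l,i},c_{l,i},w_{l,i})$ with nonzero weights, padded if necessary, therefore form a description.

**Accuracy.** Put $E^l=W^l-\tilde W^l$. The triangle inequality and the minimality of $\tilde\theta$ give
$$
\sum_l\|E^l\mathbf b_l\|_M\le\Psi(\theta)+\Psi(\tilde\theta)\le2\Psi(\theta)\le4\sqrt{10}\,\Lambda\hat D\le13\Lambda\hat D.
$$
For $l\ge2$, the map $z\mapsto E^l(\eta(z),1)$ is $2\Lambda$-Lipschitz. For $l=1$, the vectors $\mathbf b_1$, $\mathbf a^0_\theta$ and $\mathbf a^0_{\tilde\theta}$ coincide. Hence $\sum_l\|E^l\mathbf a^{l-1}_\theta\|_M\le15\Lambda\hat D$. By (1), $\|z^l_\theta-z^l_{\tilde\theta}\|_M\le15\Lambda^2\hat D$ for every $l$. Using the Lipschitz bound again,
$$
\|E^l\mathbf a^{l-1}_{\tilde\theta}\|_M\le15\Lambda\hat D+30\Lambda^3\hat D\le45\Lambda^3\hat D.\qquad∎
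$$

## Appendix B. Proof of Lemma 3

Write $P$ and $\hat P$ for population and sample averages. The relative Vapnik–Chervonenkis inequality [27, Theorem 5.1] concerns a class of sets with growth function $\Pi$. It states that, with probability at least $1-\delta$, every set $B$ in the class satisfies
$$
P(B)-\hat P(B)\le2\sqrt{P(B)\log(4\Pi(2n)/\delta)/n}.
$$
The sets $\{U:\langle v,U\rangle^2>s\}$, with $s>0$, are unions of two halfspaces, so $\log\Pi(2n)\le Cp\log(2n)$. They therefore all satisfy $P(B)\le2\hat P(B)+\kappa$, where $\kappa=C(p\log(2n)+\log(1/\delta))/n$. Integrating over $s\in(0,1)$ gives
$$
P\min\{1,\langle v,U\rangle^2\}\le2\hat P\langle v,U\rangle^2+\kappa\qquad\text{for all }v\in\mathbb R^p.
$$
Put $v=E^Tg$, and average over a standard Gaussian vector $g$. The right side becomes $2\hat P\|EU\|^2+\kappa$. The left side is at least $\frac12P\min\{1,\|EU\|^2\}$, because $\min\{1,ab\}\ge\min\{1,a\}\min\{1,b\}$ for $a,b\ge0$, and $\mathbb E\min\{1,g_1^2\}>\frac12$. ∎

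## Appendix C. Proof of Theorem 1

We may assume that $M$ exceeds a large constant times $V$, since otherwise (2) is trivial. In particular, $M\ge2n_0$.

**Step 1: the described networks.** Fix a description, and condition on the samples that it names. This fixes $\tilde\theta$ and the feature map $U=(\mathbf a^0_{\tilde\theta},\dots,\mathbf a^{L-1}_{\tilde\theta})$, whose dimension is at most $L(d+1)$. At least $M/2$ independent samples remain. Apply Hoeffding's inequality and Lemma 3 to them.

Restoring the named samples changes the average loss by at most $n_0/M$. Also, the average of a nonnegative function over the remaining samples is at most twice its full average. A union bound over descriptions shows that, with probability at least $1-\delta/2$,
$$
|(P-\hat P)\ell_{\tilde\theta}|\le C\sqrt{V/M},\qquad
P\min\{1,\|EU\|^2\}\le8\hat P\|EU\|^2+CV/M\tag{7}
$$
for all descriptions and all matrices $E$.

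**Step 2: the residual.** Given $\theta$, choose $\tilde\theta$ by Lemma 2. Put $f=\ell_\theta-\ell_{\tilde\theta}$ and $\tau=L\Lambda^5\hat D(\theta)$. Let $E$ be block diagonal, with blocks $\sqrt L\,\Lambda^2(W^l-\tilde W^l)$.

By (1), with the two networks exchanged, and Cauchy–Schwarz, $|f|\le\min\{1,\|EU\|\}$. Lemma 2 gives $\hat P\|EU\|^2\le(45\tau)^2$. Writing $\|f\|_*^2=Pf^2+\hat Pf^2$, we obtain from (7) that
$$
\|f\|_*\le C\big(\tau+\sqrt{V/M}\big).\tag{8}
$$
Since $|(P-\hat P)f|\le2\|f\|_*$, this proves (2) when $M\le V_0$.

**Step 3: localization.** Suppose that $\gamma_0:=\sqrt{V_0/M}<1$. The inequality $e^{t-t^2/2}\le1+t+t^2/2$ holds for all real $t$. For any fixed bounded function $f'$ and real $\gamma$, it gives
$$P e^{\gamma f'-\gamma^2f'^2/2}\le e^{\gamma Pf'+\gamma^2Pf'^2/2}.$$
By independence and Markov's inequality, with probability at least $1-e^{-s}$,
$$
\gamma(\hat P-P)f'\le\tfrac12\gamma^2\|f'\|_*^2+s/M.\tag{9}
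$$

By Lemma 1, the losses of $\Theta$ have a uniform $1/M$-cover of log-cardinality at most $Cd^2L\log(\Gamma M)$. Apply (9), with $s=CV_0$, to all differences $f'$ of two cover elements and all $\gamma=\pm2^i\gamma_0$ with $0\le i\le\lceil\log_2M\rceil$. These inequalities hold simultaneously with probability at least $1-\delta/2$.

Choosing $2^{-i}$ within a factor of two of $\max\{\|f'\|_*,1/M\}$ gives $|(P-\hat P)f'|\le C\gamma_0(\|f'\|_*+1/M)$. Some $f'$ is uniformly within $2/M$ of $f$, so
$$
|(P-\hat P)f|\le C\gamma_0\|f\|_*+C/M.
$$
Together with (7) and (8), this proves (2). ∎

## Appendix D. Proof of the lower bounds in Theorems 2 and 3

We construct networks that rotate different parts of the data at different layers. The rotations preserve the feature distributions but change the labels. We begin with ReLU and use at most $d/2$ neurons per layer, setting the others to zero. Put
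$$
r=\min\{k+1,\lfloor d/24\rfloor\},\qquad q=\lfloor d/(24r)\rfloor,\qquad J=\lfloor L/4\rfloor.
$$
Then $r\ge2$, $r\ge ck$ and $rq\ge cd$.

### D.1 Inputs and networks

Let $\Omega$ consist of the tuples $\omega=(j,a,b,i)$ of positive integers with $j\le J$, $a,b\le q$ and $i\le r/2$, subject to $b=1$ whenever $j>u$. Counting gives
$$
r|\Omega|\ge cr^2\big(qJ+q^2\min\{u,J\}\big)\ge cd(kL+ud).\tag{10}
$$
An input encodes a uniform $\omega\in\Omega$ and an independent uniform unit vector $v\in\mathbb R^r$.

The networks are indexed by collections $R=(R_{j,a,b})$ of orthogonal $r\times r$ matrices, with $j\le J$ and $a,b\le q$. We require $R_{j,a,b}=R_{j,a,1}$ when $j>u$. For an input $(\omega,v)$, write $v'=R_{j,a,b}v$.

Let $\iota(v)=(v_+,(-v)_+)\in[0,1]^{2r}$. The linear map $\pi(w^+,w^-)=w^+-w^-$ satisfies $\pi\iota(v)=v$. For $0\le l\le J$, layer $l$ holds five groups of neurons.

The first group consists of *controls*. These are the one-hot codes of $a,b,i$ and the counters $p_{l+1},p_{l+2},p_{l+3}$, where $p_m=(j-m)_+$. The other four groups are
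$$
\begin{aligned}
\mathsf K^l&=\mathbf 1[j>l+1]\,\iota(v),&
\mathsf P^l_{a'}&=\mathbf 1[j=l+1,\ a=a']\,\iota(v)\quad(a'\le q),\\
\mathsf Q^l_{b'}&=\mathbf 1[j=l,\ b=b']\,\iota(v')\quad(b'\le q),\quad&
\mathsf O^l&=\mathbf 1[j<l]\,\iota(v').
\end{aligned}\tag{11}
$$
Layer 0 is the input, and it does not depend on $R$. The number of neurons is at most $4rq+5r+2q+3\le12rq\le d/2$.

To compute layer $l$, copy the one-hot codes and use $p_{m+1}=(p_m-1)_+$. The indicator
$$\chi=\mathbf 1[j=l+1]=p_l-2p_{l+1}+p_{l+2}$$
is linear in layer $l-1$. With scalars added to every coordinate, set
$$
\begin{aligned}
\mathsf K^l&=(\mathsf K^{l-1}-\chi)_+,\\
\mathsf P^l_{a'}&=(\mathsf K^{l-1}+\chi+\mathbf 1[a=a']-2)_+,\\
\mathsf Q^l_{b'}&=\big((w_{b'},-w_{b'})+\mathbf 1[b=b']-1\big)_+,
\qquad w_{b'}=\sum_{a'}R_{l,a',b'}\,\pi\mathsf P^{l-1}_{a'},\\
\mathsf O^l&=\Big(\mathsf O^{l-1}+\sum_{b'}\mathsf Q^{l-1}_{b'}\Big)_+.
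\end{aligned}
$$
Induction gives $w_{b'}=\mathbf 1[j=l]R_{l,a,b'}v$ and (11).

Layer $J+1$ is $\big(\mathsf O^J+\sum_{b'}\mathsf Q^J_{b'}+(e_i,e_i)-1\big)_+$, whose coordinates sum to $|v'_i|$. Now divide the input, and all biases in layers $1,\dots,J+1$, by $L$. This divides all values computed so far by $L$ and places the input in the unit ball.

Let $B=\lfloor\sqrt{d/2}\rfloor$. On $[0,1]$,
$$
T_B(s):=\operatorname{dist}(Bs,2\mathbb Z)=Bs_++2B\sum_{m=1}^{B-1}(-1)^m(s-m/B)_+.
$$
Using $B$ copies of each neuron, one layer represents $T_B$ with outgoing weights of magnitude at most 2. Append $n=\lfloor\log\Lambda/(4\log(2d))\rfloor$ such layers. By (5), $n\le L/2$. The remaining layers copy the result, and $h$ reads it.

Call this network $\theta_R$. Since the $n$-fold iterate of $T_B$ is $T_{B^n}$, its output is
$$
g_R=\operatorname{dist}(F\langle\rho_\omega,v\rangle,2\mathbb Z),\qquad F=B^n/L\ge\Lambda^{1/30},\tag{12}
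$$
where $\rho_\omega$ is row $i$ of $R_{j,a,b}$. The inequality holds for sufficiently large $C_0$. The source encoder is the network in which every rotation is the identity. Both domains have the input law described above.

### D.2 Verification of the assumptions

**Lipschitz constants.** All entries have magnitude at most 2. Order the five groups as above. In layers $1,\dots,J$, the absolute weights, excluding biases, are bounded entrywise by $I+N$. Here $N$ has entries 2 from each group to every later group, and zeros elsewhere. Since $N^5=0$ and $\|N\|\le2d$, any segment of these layers is $(1+2dL)^4$-Lipschitz. Every segment of the whole network therefore has Lipschitz constant at most
$$(1+2dL)^4(2d)^{n+2}\le\Lambda/(6d).$$

For leaky ReLU, replace each pre-activation $z$ by the pair $(z,-z)$, and use
$$z_+=\frac{\eta(z)+\lambda\eta(-z)}{1-\lambda^2}.$$
This doubles the width, keeps all entries at most 3 in magnitude, and multiplies the Lipschitz bound by at most $6d$. It preserves equality of the pre-activation laws. Thus $\theta_R\in\Theta$ in both cases.

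**Dimension.** The input support is a union of at most $Ld^3$ images of the unit sphere $S^{r-1}$ under 1-Lipschitz maps. A volume bound in a spherical shell gives
$$\mathcal N(S^m,\zeta)\le2(m+1)(3/\zeta)^m\le(12/\zeta)^m.$$
Since $r-1\le k$ and $12Ld^3\le\Gamma$, Assumption 2 holds.

**Alignment.** Given $\omega$, both $v$ and $v'$ are uniform on the sphere. By (11), the law of the ReLU outputs in each layer $l\le J$ does not depend on $R$. The weights of later layers do not involve $R$, so their pre-activations and outputs also have the source law.

Consider the pre-activations of a layer $l\le J$.

- If $j>l$, they are a fixed function of $(\omega,v)$.
- If $j<l$, they are a fixed function of $(\omega,v')$.
- If $j=l$, they depend on $v$ and $R$ only through the vectors $w_{b'}=R_{l,a,b'}v$. When $l>u$, all these vectors equal $v'$.

Hence $\theta_R\in\mathcal A_u$.

Even when $l\le u$, a single coordinate involves at most one $w_{b'}$, so it has its source law. Taking $u=L$ therefore gives a family that satisfies both alignment conditions of Theorem 3.

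### D.3 Labels

Let $\gamma=64\epsilon$ and $\psi_\rho(v)=\cos(\pi F\langle\rho,v\rangle)$. Put $\psi_R(\omega,v)=\psi_{\rho_\omega}(v)=\cos(\pi g_R)$. Labels lie in $\{0,1\}$, with
$$
\mathbb P(y=1\mid\omega,v)=\tfrac12(1-\gamma\psi_R),\qquad\ell(g,y)=\min\{1,|g-y|\}.
$$
The source follows this rule with identity rotations. Thus the information given to the learner in advance is independent of $R$.

We may clip any predictor $g$ to $[0,1]$. With $f=1-2g$, its target loss is then
$$
\tfrac12-\tfrac\gamma2\langle f,\psi_R\rangle,\tag{13}
$$
where the inner product is taken under the input law.

Let $\varphi(s)=\mathbb E\cos(sv_1)$. We need the estimate
$$
|\varphi(s)|\le\sqrt{r/s}\qquad(s>0).\tag{14}
$$
For $r=2$, this follows from the Bessel bound $|J_0(s)|\le\sqrt{2/(\pi s)}$. For $r\ge3$, the density of $v_1$ is unimodal and at most $\sqrt r/2$. Integration by parts gives $|\varphi(s)|\le\min\{1,\sqrt r/s\}$, which implies (14).

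Since $t\sin(\pi t/2)\ge\frac2\pi\sin^2(\pi t/2)$ on $[-1,1]$, the aligned network $\theta_R$ satisfies
$$
\langle1-2g_R,\psi_R\rangle\ge\tfrac2\pi\,\mathbb E\psi_R^2=\tfrac1\pi\big(1+\varphi(2\pi F)\big)\ge\tfrac14.\tag{15}
$$

### D.4 Few rotations correlate with a fixed predictor

Draw the unconstrained matrices $R_{j,a,b}$ independently from Haar measure. Put $\kappa=1/16$ and $\zeta=4r/(\kappa^4F)$. Fix $f$ with $|f|\le1$, and define
$$H_\omega=\{\rho\in S^{r-1}:\mathbb E_v f(\omega,v)\psi_\rho(v)>\kappa\}.$$
If $\|\rho-\rho'\|$ and $\|\rho+\rho'\|$ are both at least $\zeta$, then (14) gives
$$
\mathbb E\psi_\rho\psi_{\rho'}=\tfrac12\varphi(\pi F\|\rho-\rho'\|)+\tfrac12\varphi(\pi F\|\rho+\rho'\|)\le\kappa^2/2.
$$
If $K$ points of $H_\omega$ are pairwise separated in this sense, Cauchy–Schwarz gives
$$K^2\kappa^2\le\Big\|\sum\psi_\rho\Big\|_2^2\le K+K^2\kappa^2/2.$$
Thus $K\le2/\kappa^2$, and $H_\omega$ is covered by $4/\kappa^2$ balls of radius $\zeta$.

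Reveal the rows $\rho_\omega$ one at a time, in increasing order within each matrix. Given the earlier rows, row $i$ is uniform on a unit sphere of dimension $m=r-i\ge r/2$. A ball of radius $\zeta$ meets this sphere inside a cap of angular radius $\pi\zeta$. The cap has probability at most $(\pi\zeta)^m$, because $\int_0^\pi\sin^{m-1}t\,dt\ge\pi/m$. By (5) and (12),
$$
\mathbb P(\rho_\omega\in H_\omega\mid\text{earlier rows})\le4\kappa^{-2}(\pi\zeta)^{r/2}\le F^{-r/4}.
$$

If $\langle f,\psi_R\rangle>2\kappa$, then $\rho_\omega\in H_\omega$ for at least $\kappa|\Omega|$ values of $\omega$. A union bound over subsets of $\Omega$ yields
$$
\mathbb P(\langle f,\psi_R\rangle>2\kappa)\le2^{|\Omega|}F^{-\kappa r|\Omega|/4}\le e^{-V'},
\qquad V'=\tfrac\kappa8r|\Omega|\log F.\tag{16}
$$
By (10) and (12), $V'\ge cd(kL+ud)\log\Gamma$.

### D.5 Completion of the proof

Let $\hat g$ be the clipped output of any learner, and let $\mathcal E$ be the event $\langle1-2\hat g,\psi_R\rangle>2\kappa$. Let $\mathbb P$ be the joint law of $R$, the sample and the learner's randomness. Define $\mathbb P_0$ in the same way, but with independent fair-coin labels.

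Under $\mathbb P_0$, the output is independent of $R$, so (16) gives $\mathbb P_0(\mathcal E)\le e^{-V'}$. Each label contributes at most $\gamma^2$ to the Kullback–Leibler divergence. The data processing inequality for the event $\mathcal E$ gives
$$
\mathbb P(\mathcal E)\,V'\le \mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2\le M\gamma^2+\log2.
$$
If $M\le\kappa V'/(2\gamma^2)$, then $\mathbb P(\mathcal E)\le\kappa$, so $\mathbb E\langle1-2\hat g,\psi_R\rangle\le3\kappa=3/16$. By (13) and (15), the learner's expected loss exceeds that of $\theta_R$ by at least $\gamma/32=2\epsilon$, on average over $R$. The learner therefore fails on some problem in the family.

This proves the lower bound of Theorem 2. The family with $u=L$ proves that of Theorem 3. ∎

## Appendix E. Proof of Lemma 5

Cut each coordinate axis at the points of an independent Poisson process of intensity $1/\sigma$. Two points lie in the same resulting box with probability $e^{-\|z-z'\|_1/\sigma}$. Hence
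$$
\mathrm{MMD}_\sigma(\nu,\nu')^2=\mathbb E\sum_{\text{boxes }B}\big(\nu(B)-\nu'(B)\big)^2.
$$
Center a cube of side $\sigma/d$ at each point of $\mathcal C$. Let $H$ be the union of the boxes that meet these cubes, so that $\nu'(H)=1$. Each cube meets $(1+1/d)^d\le e$ boxes on average. Cauchy–Schwarz gives
$$
\mathbb E\,\nu(H^c)=\mathbb E\big[\nu'(H)-\nu(H)\big]\le\sqrt{eK}\,\mathrm{MMD}_\sigma(\nu,\nu').
$$
If $\operatorname{dist}(z,\mathcal C)>\sigma\log(4K)$, then the $\ell_1$-distance from $z$ to each cube is at least $\sigma\log(4K)-\sigma/2$. The box of $z$ meets a given cube with probability at most $\sqrt e/(4K)$. Therefore $\mathbb P(z\notin H)\ge1/2$. The lemma follows by integrating over such $z$, since $2\sqrt e<4$. ∎

## Appendix F. Proof of Theorem 4

Let $\theta^*$ minimize $\mathcal L^t$ over $\mathcal A_0$.

**Part (a).** By (4), $S_l$ has a partition into $K\le\Gamma^{12k}$ cells of diameter at most $2\Gamma^{-8}$. The target features of $\theta^*$ have the source law. If the cells have masses $p_j$, such a feature falls in a cell containing no source sample with probability $\sum_jp_j(1-p_j)^{N_s}\le K/N_s$. By Lemma 1,
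$$
\mathbb E\operatorname{dist}(z^l_{\theta^*},\mathcal C_l)^2\le4\Gamma^{-16}+4\Gamma^{10}K/N_s\le8\Gamma^{-16}.
$$
Thus $\mathbb E\hat D(\theta^*)\le3\Gamma^{-7}$. Also $V_0\le dV$, so $\beta\le C\Gamma^7\sqrt{V/M}$. Finally, $V\le CkdL\log G$. Take expectations in (3), bounding the loss by 1 on the exceptional event.

**Part (b).** Let $\mathcal C_l$ be a $\sigma/(2d)$-cover of $S_l$ with at most $G^{16k}$ points, as provided by (4). Partition $\mathcal X^t$ into at most $G^{12k}$ cells of diameter at most $2G^{-11}$, and put $p_0=G^{-15k}$. We use three events.

1. *Every labeled input lies in a cell containing at least a fraction $p_0$ of the unlabeled target sample.* Cells of mass below $2p_0$ have total mass at most $2G^{-3k}$. For any other cell, Chebyshev's inequality bounds the probability of a smaller empirical fraction by $2/(N_tp_0)$. A union bound over the labeled inputs gives failure probability at most $2/M$.

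2. *The penalty at $\theta^*$ is at most $1/M$.* Since $\mathbb E\,\widehat{\mathrm{MMD}}_l(\theta^*)^2\le1/N_s+1/N_t$, the expected penalty is at most $2LG^{-3k}\le M^{-2}$. The failure probability is at most $1/M$.

3. *Theorem 1 holds for these reference sets with $\delta=1/M$.* Here $V\le CkdL\log G$.

Suppose that all three events occur. The objective at $\hat\theta$ is at most 2, so $\widehat{\mathrm{MMD}}_l(\hat\theta)^2\le2G^{-52k}$ for every $l$. Apply Lemma 5 to the empirical laws. The fraction of unlabeled target inputs whose feature is farther than $\sigma\log(4G^{16k})\le18G^{-8}$ from $\mathcal C_l$ is at most $4\sqrt2\,G^{-18k}<p_0$.

For each $l$, every labeled input therefore shares its cell with an unlabeled input whose feature is within $18G^{-8}$ of $\mathcal C_l$. By Lemma 1, its own feature is within $20G^{-8}$ of $\mathcal C_l$. Hence $L\Lambda^5\hat D(\hat\theta)\le20/M$.

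The second event also gives $\hat{\mathcal L}^t(\hat\theta)\le\hat{\mathcal L}^t(\theta^*)+1/M$. By (2),
$$
\mathcal L^t(\hat\theta)\le\hat{\mathcal L}^t(\theta^*)+C\sqrt{kdL\log G/M}
$$
with probability at least $1-4/M$. Taking expectations completes the proof. ∎

## References

1. E. Vural and H. Karaca. A unified analysis of generalization and sample complexity for semi-supervised domain adaptation. arXiv:2507.22632, 2025.
2. M. Long, Y. Cao, J. Wang and M. Jordan. Learning transferable features with deep adaptation networks. ICML, 2015.
3. Y. Ganin et al. Domain-adversarial training of neural networks. JMLR, 2016.
4. E. Tzeng, J. Hoffman, K. Saenko and T. Darrell. Adversarial discriminative domain adaptation. CVPR, 2017.
5. H. Zhao, R. Tachet des Combes, K. Zhang and G. Gordon. On learning invariant representations for domain adaptation. ICML, 2019.
6. F. Johansson, D. Sontag and R. Ranganath. Support and invertibility in domain-invariant representations. AISTATS, 2019.
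7. A. Ansuini, A. Laio, J. Macke and D. Zoccolan. Intrinsic dimension of data representations in deep neural networks. NeurIPS, 2019.
8. J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012. arXiv:0808.0163.
9. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.
10. S. Ben-David et al. A theory of learning from different domains. Machine Learning, 2010.
11. Z. Fang, J. Lu, F. Liu and G. Zhang. Semi-supervised heterogeneous domain adaptation: theory and algorithms. IEEE TPAMI, 2023.
12. N. Tripuraneni, M. Jordan and C. Jin. On the theory of transfer learning: the importance of task diversity. NeurIPS, 2020.
13. T. Galanti, L. Wolf and S. Benaim. The role of minimal complexity functions in unsupervised learning of semantic mappings. ICLR, 2018.
14. S. Goldwasser, D. Gruber, A. Kalai and O. Paradise. A theory of unsupervised translation motivated by understanding animal communication. NeurIPS, 2023.
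15. S. Shrestha, S. Timilsina, H.-S. Nguyen and X. Fu. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918, 2026.
16. S. Syrota, A. Lopez I Serrano, J. Franck and S. Hauberg. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.
17. P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
18. S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
19. T. Suzuki, H. Abe and T. Nishimura. Compression based bound for non-compressed network. ICLR, 2020.
20. R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. JMLR, 2020.
21. C. Wei and T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. NeurIPS, 2019.
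22. N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
23. C. Boutsidis, P. Drineas and M. Magdon-Ismail. Near-optimal coresets for least-squares regression. IEEE Trans. Inf. Theory, 2013.
24. S. Mendelson. Learning without concentration. J. ACM, 2015.
25. M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
26. A. Rahimi and B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
27. S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.
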